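# A Short Proof of the Optimal Sample Complexity of $M$-wise Data for Top-$K$ Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Jang, Kim, Suh and Oh showed that, on a sufficiently dense random hypergraph, order $n\log n/(M\Delta_K^2)$ Plackett-Luce rankings of size $M$ are necessary and sufficient to find the best $K$ of $n$ items, and that *Rank Centrality* attains this limit. We give a short proof of both directions, valid for every $M$. For sufficiency, we sort the items by their relative estimation error and sum the stationarity equations over initial segments of that order. Three such sums lead from either extreme to the median. The only probabilistic inputs are two tail bounds for sums of independent scalar variables. No spectral gap, matrix concentration, $\ell_2$ estimate or leave-one-out construction is needed. The argument also gives the optimal rate on much sparser hypergraphs than the original theorem allows. For necessity, the whole computation reduces to the divergence between two exponential distributions.

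## 1 Introduction

In many rank aggregation tasks, each observation orders a small group of items, and the objective is to find the few best items overall. A score estimate that is accurate on average does not meet this objective, because one badly estimated item can change the answer. The central technical problem is therefore to control the error of every item at once.

Jang, Kim, Suh and Oh [1] solved this problem for rankings of $M$ items drawn from the Plackett-Luce (PL) model. They break each ranking into pairs along a random cycle and apply *Rank Centrality* [2]. Their analysis first bounds the $\ell_2$ error, using a comparison of Markov chains and two applications of the matrix Bernstein inequality. It then passes to the $\ell_\infty$ error through Janson's inequality for dependent sums. Their matching lower bound estimates divergences between distributions on permutations, case by case.

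**Main contributions.** We reprove the necessary and the sufficient condition of [1] for the same model and algorithm, with no additional restriction on $M$, $K$ or the sampling parameters. The sufficient condition follows from two properties of the weighted matrix of observed wins: each row sum is close to the corresponding column sum, and each set of items scores many wins outside any set that is not too much larger. A one-line identity turns these properties into the sharp $\ell_\infty$ bound. The necessary condition follows by revealing the latent variables behind the rankings. The only results we quote are textbook inequalities, stated in the appendix.

**Related work.** Chen and Suh [3] found the sample complexity for $M=2$. In that case Chen, Fan, Ma and Wang [4] proved that *Rank Centrality* is optimal down to the order of the connectivity threshold. Their leave-one-out proof combines $n$ auxiliary chains with an eigenvector perturbation theorem, a spectral gap estimate and an operator norm bound on the noise. Fan, Lou, Wang and Yu [5] build on these techniques to analyze a different chain for multiway comparisons of bounded size. Lee, Makur and Singh [6] treat semi-random pairwise designs under a spectral gap condition.

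Our proof belongs to another line of work, which begins with the items whose ratio of estimated to true score is extreme. Simons and Yao [7] used this idea for the pairwise maximum likelihood estimator. Han, Ye, Tan and Chen [8] extended it to sparse graphs by growing nested level sets from both extremes, at a rate governed by the degree, until they meet. This chaining method was developed for general graphs in [9], and for likelihood-based PL estimators with bounded $M$ in [10].

The closest work is that of Yang and Ma [11], who apply a level-set argument to pairwise *Rank Centrality* on arbitrary graphs. Their level sets change in size by a constant factor per step, and the resulting sample requirement has $\log^3 n$ in place of $\log n$. We take the level-set strategy from [7–11]. What we add is a short implementation that is sharp for the estimator of [1]. It pairs an exact cut identity with polynomial expansion of the *observed wins*, so that a single Chernoff bound handles the hypergraph, the breaking and the outcomes together.

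For the lower bound, we use the hypotheses of [1, 3] and the classical latent variable representation of the PL model (see [12]). Revealing the latent variables to the estimator is the idea behind the oracle bound of Hajek, Oh and Xu [13].

## 2 Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\mathbb I[\cdot]$ for indicators. Logarithms are natural. Throughout, $n\ge3$, $2\le M\le n$ and $1\le K<n$.

**Comparison model and assumptions.** The model is that of [1].

*Preference scores.* Item $i$ has an unknown score $w_i\in[w_{\min},w_{\max}]$, where $w_{\min}>0$. As in [1], the ratio $b=w_{\max}/w_{\min}$ is fixed and constants may depend on it. We normalize $w_{\max}=1$, so that $1/b\le w_i\le1$.

*Comparison model.* Each $M$-subset $\mathcal I$ of $[n]$ belongs to the hyper-edge set $\mathcal E$ independently with probability $p$. The expected degree of an item is
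$$d:=\binom{n-1}{M-1}p .$$

*$M$-wise comparisons.* Every hyper-edge is ranked $L$ times, and all rankings are independent given $\mathcal E$. The ranking $i_1\succ\dots\succ i_M$ has probability $\prod_{k=1}^M w_{i_k}/(w_{i_k}+\dots+w_{i_M})$. The expected sample size is
$$\binom nM pL=\frac nM\,dL. \tag{1}$$

A ranking can be generated by giving each $i\in\mathcal I$ an independent exponential *clock* of rate $w_i$ and listing the items in the order in which their clocks ring. Indeed, an item rings first with probability proportional to its rate, and the remaining clocks then restart by memorylessness. In particular,
$$\mathbb P[i\succ j]=\frac{w_i}{w_i+w_j}. \tag{2}$$

**Performance metric and goal.** A ranking scheme $\psi$ maps the data to a set of $K$ items. Its error probability $P_e(\psi)$ is the probability that these are not the $K$ items of highest score. We seek the smallest sample size at which $P_e$ can be made small in the worst case.

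## 3 Main Results

Let $\Delta_K\in(0,1-1/b]$ be the difference between the $K$-th and the $(K+1)$-th largest scores. The following are Theorems 1 and 2 of [1], with explicit constants.

**Theorem 1.** *Let $\epsilon\in(0,\frac12)$ and $c_0=1/(25b)$. Suppose that*
$$\binom nM pL\le c_0(1-\epsilon)\frac{n\log n}{M\Delta_K^2}. \tag{3}$$
*Then every ranking scheme $\psi$ has $P_e(\psi)\ge\epsilon$ for some score vector with separation $\Delta_K$.*

**Theorem 2.** *Let $c_1=900b$ and $c_2=(340b)^2$. Suppose that*
$$p\ge c_1(M-1)\sqrt{\frac{\log n}{\binom{n-1}{M-1}}}\qquad\text{and}\qquad\binom nM pL\ge c_2\frac{n\log n}{M\Delta_K^2}. \tag{4}$$
*Then Algorithm 1 returns the top-$K$ set with probability at least $1-3n^{-2}$.*

The success probability stated in [1] is $1-2n^{-1/15}$, which is smaller.

### 3.1 Algorithm description

**Algorithm 1** (sample breaking and *Rank Centrality* [1, 2]).

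1. Arrange the items of each $\mathcal I\in\mathcal E$ on a circle, uniformly at random and independently of everything else. Let $\phi(\mathcal I)$ be the set of adjacent pairs.
2. Put $y_{ii}=0$. For $i\ne j$, put
$$y_{ij}=\sum_{\mathcal I\in\mathcal E:\ \{i,j\}\in\phi(\mathcal I)}\ \frac1L\sum_{\ell=1}^L\mathbb I[\,i\succ j\text{ in the $\ell$-th ranking of }\mathcal I\,].$$
3. Form the Markov chain that moves from $j$ to $i\ne j$ with probability $y_{ij}/(2d_{\max})$ and otherwise stays at $j$. Here $d_{\max}$ is the largest degree in $\mathcal E$.
4. Compute a stationary distribution $\hat{\boldsymbol w}$, and return the indices of its $K$ largest entries.

We use three facts about the breaking. The set $\phi(\mathcal I)$ has at most $M$ pairs. Each item lies in at most two of them. By symmetry, any given pair in $\mathcal I$ is selected with probability at least $1/(M-1)$.

About $\hat{\boldsymbol w}$, we use only that it is a nonzero, nonnegative solution of the stationarity equations
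$$\sum_j\big(y_{ij}\hat w_j-y_{ji}\hat w_i\big)=0\qquad(i\in[n]). \tag{5}$$

### 3.2 Proof outline

Theorem 2 follows from the case $t=3$ of an entrywise bound.

**Theorem 3.** *Let $g\ge2$ and $t\ge1$ be integers with $g^t\ge n$, and suppose that $d\ge96\,b\,gM\log n$. With probability at least $1-3n^{-2}$, every stationary distribution $\hat{\boldsymbol w}$ can be multiplied by a positive scalar so that*
$$(1-\theta)w_i\le\hat w_i\le w_i\quad\text{for all }i,\qquad\text{where }\ \theta:=112\,b\,t\sqrt{\frac{\log n}{dL}}. \tag{6}$$

To prove it, we sort the ratios $r_i=\hat w_i/w_i$ and sum (5) over the first $s$ items. This shows that the ratios in positions $s$ and $gs$ differ by $O(\sqrt{\log n/(dL)})$, as long as we have not passed the median. At most $t$ such steps lead from either end of the list to the median. Complete proofs are in the supplementary material below.

### 3.3 Discussion

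*Optimality versus $M$:* Both bounds say that an item needs to appear in about $\log n/\Delta_K^2$ rankings. The factor $1/M$ comes from the count (1). Dependence among the pairs taken from one ranking plays no role, since we treat the entire contribution of a hyper-edge as one bounded variable.

*Tight $\ell_\infty$ error bounds:* The $\ell_\infty$ bound of [1, Theorem 3] also follows. The first condition in (4) permits $t=3$ (Section S1). It also gives $d\ge pd\ge c_1^2\log n$, so $\theta<1/2$. If $\hat{\boldsymbol w}$ is rescaled to have the same sum as $\boldsymbol w$, then (6) yields $\|\hat{\boldsymbol w}-\boldsymbol w\|_\infty\le2\theta\|\boldsymbol w\|_\infty$.

*Dense regimes:* For fixed $M$, condition (4) requires $d\gtrsim n^{(M-1)/2}\sqrt{\log n}$. Theorem 3 gives the optimal rate already for $d\gtrsim Mn^{\gamma}\log n$, for any fixed $\gamma>0$. At $d\asymp M\log n$ it applies with $g=2$ but loses a factor $\log n$ in the error. It therefore does not replace the pairwise result of [4] near the connectivity threshold, a regime outside Theorem 2.

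## 4 Conclusion

The sample complexity found in [1] follows from a cut identity, two scalar tail bounds and Fano's inequality. The proof is uniform in $M$ and extends the optimality of Algorithm 1 to the range where $d/M$ is at least a fixed positive power of $n$.

---

# Supplementary Material: Proofs

## Organization of Proofs

Section S1 deduces Theorem 2 from Theorem 3, which is proved in Section S2. Section S3 proves Theorem 1 and can be read independently. Section S4 states the standard inequalities we use.

## S1 Proof of Theorem 2

Take $t=3$ and $g=\lceil n^{1/3}\rceil$. Both $g$ and $\log n$ are at most $2n^{1/3}$, so $g\log n\le3\sqrt{n\log n}$.

Since $p\le1$, the first condition in (4) excludes $M=n$. Hence $\binom{n-1}{M-1}\ge n-1$, and the same condition gives
$$d\ge c_1(M-1)\sqrt{(n-1)\log n}\ge\frac{c_1}{3}M\sqrt{n\log n}\ge96\,b\,gM\log n .$$
Thus Theorem 3 applies.

By (1), the second condition in (4) reads $dL\Delta_K^2\ge(340b)^2\log n$. Therefore $\theta=336\,b\sqrt{\log n/(dL)}<\Delta_K$. If $i$ is a top-$K$ item and $j$ is not, then (6) gives
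$$\hat w_i-\hat w_j\ge w_i-w_j-\theta\ge\Delta_K-\theta>0 .\qquad\blacksquare$$

Because $g\log n=o(\sqrt{n\log n})$, the same proof works with any fixed $c_1>0$ once $n$ is large enough.

## S2 Proof of Theorem 3

**Outline:** Define
$$a_{ij}:=y_{ij}w_j,\qquad r_i:=\hat w_i/w_i,\qquad \xi_i:=\sum_j(a_{ij}-a_{ji}).$$
In this notation, (5) becomes
$$\sum_j\big(a_{ij}r_j-a_{ji}r_i\big)=0\qquad(i\in[n]). \tag{7}$$
For $\eta,\alpha>0$, consider two properties of the nonnegative matrix $(a_{ij})$.

- **(A) Balance.** $|\xi_i|\le\eta$ for every $i$.
- **(B) Expansion.** $\sum_{i\in S,\,j\notin T}a_{ij}\ge\alpha|S|$ whenever $\emptyset\ne S\subseteq T\subseteq[n]$ and $|T|\le\min\{g|S|,\,n/2\}$.

Lemma 1 is deterministic and shows that these properties force $\boldsymbol r$ to be nearly constant. Lemmas 2 and 3 verify them.

**Lemma 1.** *If (A) and (B) hold, then every solution $\boldsymbol r\in[0,1]^n$ of (7) satisfies $\max_ir_i-\min_ir_i\le2t\eta/\alpha$.*

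**Lemma 2.** *If $d\ge2\log n$, then (A) holds for $\eta=7\sqrt{d\log n/L}$ with probability at least $1-2n^{-2}$.*

**Lemma 3.** *If $d\ge96\,b\,gM\log n$, then (B) holds for $\alpha=d/(8b)$ with probability at least $1-n^{-2}$.*

**Proof of Theorem 3:** Rescale $\hat{\boldsymbol w}$ so that $\max_ir_i=1$. On the events of Lemmas 2 and 3, Lemma 1 gives $\min_ir_i\ge1-2t\eta/\alpha=1-\theta$. This is (6). $\blacksquare$

### S2.1 Proof of Lemma 1

Relabel the items so that $r_1,\dots,r_n$ is monotone, in either direction. Let $m=\lfloor n/2\rfloor+1$. Fix $1\le s<m$ and put $s'=\min\{gs,m\}$, so that $s'>s$.

Subtract (7) from the identity $\sum_j(a_{ij}-a_{ji})r_s=r_s\xi_i$, and sum over $i\le s$. The terms with $j\le s$ cancel, which leaves
$$\sum_{i\le s<j}\Big[a_{ij}(r_s-r_j)+a_{ji}(r_i-r_s)\Big]=r_s\sum_{i\le s}\xi_i . \tag{8}$$
By monotonicity, the products on the left are all nonnegative or all nonpositive. Take absolute values and keep only the products $a_{ij}(r_s-r_j)$ with $j\ge s'$. Using (B) with $S=[s]$ and $T=[s'-1]$, and then (A), we obtain
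$$\alpha s\,|r_s-r_{s'}|\ \le\sum_{i\le s,\ j\ge s'}a_{ij}\,|r_s-r_j|\ \le\ s\eta .$$
Hence $|r_s-r_{s'}|\le\eta/\alpha$.

Since $g^t\ge n$, the map $s\mapsto s'$ leads from $1$ to $m$ in at most $t$ steps. So $|r_1-r_m|\le t\eta/\alpha$. Applying this in both directions, we see that more than half of the entries of $\boldsymbol r$ lie within $t\eta/\alpha$ of the maximum, and more than half lie within $t\eta/\alpha$ of the minimum. Some entry does both. $\blacksquare$

### S2.2 Proof of Lemma 2

Fix $i$ and write $\xi_i=\sum_{\mathcal I\ni i}Z_{\mathcal I}$, where $Z_{\mathcal I}$ is the contribution of the $M$-set $\mathcal I$ and is zero if $\mathcal I\notin\mathcal E$. These $\binom{n-1}{M-1}=d/p$ variables are independent.

Conditionally on $\mathcal I\in\mathcal E$ and on $\phi(\mathcal I)$, the variable $Z_{\mathcal I}$ is the average of $L$ independent copies of
$$\sum_{j:\ \{i,j\}\in\phi(\mathcal I)}\big(w_j\,\mathbb I[i\succ j]-w_i\,\mathbb I[j\succ i]\big).$$
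This sum has at most two terms, so it lies in $[-2,2]$. It has mean zero by (2).

Let $\lambda=\sqrt{L\log n/d}$, so that $2\lambda^2/L\le1$. Hoeffding's lemma and the bound $e^x-1\le2x$ on $[0,1]$ give
$$\mathbb E\,e^{\pm\lambda Z_{\mathcal I}}\le1+p\big(e^{2\lambda^2/L}-1\big)\le\exp\Big(\frac{4p\log n}{d}\Big).$$
Multiplying over $\mathcal I$ yields $\mathbb E\,e^{\pm\lambda\xi_i}\le n^4$. Since $\lambda\eta=7\log n$, Markov's inequality gives $\mathbb P[|\xi_i|>\eta]\le2n^{-3}$. A union bound over $i$ finishes the proof. $\blacksquare$

### S2.3 Proof of Lemma 3

For $i\ne j$, there are $\binom{n-2}{M-2}$ sets $\mathcal I$ containing both items. By (2),
$$\mathbb E\,a_{ij}\ge\binom{n-2}{M-2}\frac{p}{M-1}\cdot\frac{w_iw_j}{w_i+w_j}=\frac d{n-1}\cdot\frac1{1/w_i+1/w_j}\ge\frac d{2bn}.$$

Fix $S$ and $T$ as in (B), with $|S|=s$, and let $X=\sum_{i\in S,\,j\notin T}a_{ij}$. At least $n/2$ items lie outside $T$, so $\mathbb EX\ge ds/(4b)=2\alpha s$.

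The contributions of the different $M$-sets to $X$ are independent. Each lies in $[0,M]$, because $\phi(\mathcal I)$ has at most $M$ pairs and each pair contributes at most $1$. The Chernoff bound therefore gives
$$\mathbb P[X<\alpha s]\le\exp\Big(-\frac{ds}{32\,bM}\Big)\le n^{-3gs}.$$

A pair $(S,T)$ with $|S|=s$ can be specified by a list of $gs$ items, with repetitions allowed, whose first $s$ entries form $S$ and whose entries together form $T$. So there are at most $n^{gs}$ such pairs. Property (B) thus fails with probability at most
$$\sum_{s\ge1}n^{-2gs}\le\sum_{s\ge1}n^{-4s}\le n^{-2}.\qquad\blacksquare$$

## S3 Proof of Theorem 1

**Outline:** Each hypothesis differs from a common reference vector in one score. Once the clocks are revealed, only the clocks of that item contribute to the divergence.

**Proof:** Call the score $1$ *high* and the score $1-\Delta_K$ *low*. Both lie in $[1/b,1]$.

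- If $K\le n/2$, the reference vector has $K-1$ high items and the rest low. A hypothesis raises one low item to high.
- If $K>n/2$, the reference vector has $K+1$ high items and the rest low. A hypothesis lowers one high item to low.

This gives $m=\max\{K,n-K\}+1$ hypotheses, where $m\ge3$ and $n\le2m-2$. They all have separation $\Delta_K$, and their top-$K$ sets are distinct. Index them by the changed item $h$, and let $H$ be a uniformly random index.

Let $Z$ consist of $\mathcal E$ and all the clocks that generate the rankings. The observed data are a function of $Z$. Write $P_h$ for the law of $Z$ under hypothesis $h$, and $Q$ for its law under the reference vector. For $\{u,v\}=\{1,1-\Delta_K\}$, the inequality $\log x\le x-1$ gives
$$D\big(\mathrm{Exp}(u)\,\|\,\mathrm{Exp}(v)\big)=\log\frac uv+\frac vu-1\le\frac{(u-v)^2}{uv}\le b\Delta_K^2 .$$

The law of $\mathcal E$ does not depend on the scores. Given $\mathcal E$, the clocks are independent, and only those of item $h$ have different laws under $P_h$ and $Q$. Their expected number is $dL$. The chain rule gives $D(P_h\|Q)\le b\,dL\Delta_K^2$. By (1) and (3),
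$$I(H;Z)\le\frac1m\sum_hD(P_h\|Q)\le b\,dL\Delta_K^2\le\frac{\log n}{25}. \tag{9}$$

Suppose some scheme had average error probability at most $1/2$ over these hypotheses. Fano's inequality would then give
$$I(H;Z)\ge\frac12\log\frac{m^2}{4(m-1)}>\frac{\log(2m-2)}{25}\ge\frac{\log n}{25}.$$
The strict inequality holds at $m=3$ because $(9/8)^{25}>16$. It persists for larger $m$ because the difference of its two sides has derivative $\frac1m-\frac{27}{50(m-1)}>0$.

This contradicts (9). Hence every scheme has $P_e>1/2>\epsilon$ under at least one hypothesis. $\blacksquare$

## S4 Appendix

The first two statements can be found in [14], and the third in [15].

### S4.1 Hoeffding's Lemma

If $\mathbb EY=0$ and $|Y|\le c$, then $\mathbb Ee^{\lambda Y}\le e^{c^2\lambda^2/2}$ for all real $\lambda$.

### S4.2 Chernoff Bound

If $X$ is a finite sum of independent random variables with values in $[0,B]$, then
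$$\mathbb P\big[X<\tfrac12\mathbb EX\big]\le\exp\Big(-\frac{\mathbb EX}{8B}\Big).$$

### S4.3 Fano's Inequality

Let $H$ be uniform on $m$ values, and let $Z$ have law $P_h$ given $H=h$. If a possibly randomized estimator recovers $H$ from $Z$ with error probability at most $q$, then
$$I(H;Z)\ge\log m-\log2-q\log(m-1).$$
Moreover, for any law $Q$,
$$I(H;Z)\le\frac1m\sum_hD(P_h\|Q),$$
since the right side exceeds the left by $D\big(\frac1m\sum_hP_h\,\big\|\,Q\big)\ge0$.
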